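# Collocation Points That Yield Spectral Convergence in Unconstrained Optimal Control

Claude

*Autonomous unpublished manuscript*

Necessary and sufficient conditions are given for an arbitrary array of collocation points to produce discrete local minimizers that converge exponentially fast for every analytic, unconstrained optimal control problem with a coercive second variation. Parallel results are obtained for $C^\infty$ problems, with convergence faster than any power, and for problems satisfying a pointwise convexity condition. The Gauss, Radau, or Lobatto points of a measure meet the conditions exactly when the measure, apart from mass at prescribed endpoints, has an analytic (respectively $C^\infty$) density that is positive on the closed interval. An example shows that positive weights and degree of exactness $2N-3$ are not enough.

## I. Introduction

A pseudospectral method replaces the state of an optimal control problem by a polynomial and imposes the dynamics at $N$ points. Hou, Hager, and Rao (Ref. 1) gave a convergence theorem for the Legendre-Gauss (LG) points, assuming strong convexity of the Hamiltonian and terminal cost and the bound $|\nabla_x f|\le 1/4$. References 2–4 develop this theory for LG and Legendre-Gauss-Radau (LGR) points and extend it to control constraints. They retain strong convexity and require either a small Jacobian or a fine mesh. The corresponding scheme at Legendre-Gauss-Lobatto (LGL) points is studied in Refs. 5 and 6.

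Methods based on Chebyshev points (Ref. 7) and Jacobi points (Ref. 8) have also been proposed. The work closest to ours is that of Gong, Ross, and Fahroo (Ref. 9), who analyze the dual consistency of pseudospectral methods on arbitrary grids. For Runge-Kutta schemes with a fixed number of stages, Hager (Ref. 10) showed that control problems impose additional order conditions through a transformed adjoint system, which we also use. To our knowledge, no necessary and sufficient condition on the points has been given for spectral convergence as $N\to\infty$.

The rate in Ref. 1 comes from Jackson's theorem and a Lebesgue constant, which might suggest that any good interpolation points would serve. The purpose of this paper is to determine which points actually do. We assume nothing about their origin or spacing. We then identify all Gaussian quadratures whose nodes qualify; for Jacobi weights, only the LG, LGR, and LGL points remain.

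The convergence results need no smallness of the Jacobian. They also replace pointwise convexity by coercivity along the linearized dynamics. That replacement is listed as open in Ref. 3, and it is obtained here for smooth problems without control constraints.

## II. Convergence Analysis

We consider the problem

$$\text{minimize } C(x(1))\quad\text{subject to}\quad \dot x(t)=f(t,x(t),u(t)),\quad t\in[-1,1],\quad x(-1)=x_0, \tag{1}$$

where $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. An *array* assigns to each large $N$ points $-1\le t_1<\dots<t_N\le1$. Put $t_{N+1}=1$, and let $\mathcal P_k$ be the polynomials of degree at most $k$. With $\ell_j\in\mathcal P_{N-1}$ the Lagrange basis for $t_1,\dots,t_N$, define

$$L_j(t)=\int_{-1}^t\ell_j,\qquad J_{ij}=L_j(t_i),\qquad \omega_j=L_j(1).$$

Collocation with a state in $\mathcal P_N^n$ gives

$$\text{minimize } C(X_{N+1})\quad\text{subject to}\quad X_i=x_0+\sum_{j=1}^NJ_{ij}f(t_j,X_j,U_j),\quad 1\le i\le N+1. \tag{2}$$

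For LG points this is the scheme of Ref. 1, and the first $N$ rows of $J$ form the matrix $D_{1:N}^{-1}$ of that paper. For LGL points it is the integral form of Refs. 5 and 6. Schemes with a state of degree $N-1$ are not considered.

Two settings are treated simultaneously, with the following vocabulary.

| Setting | *Regular* function | *Moderate* sequence | *Negligible* sequence |
|---|---|---|---|
| Smooth | $C^\infty$ | $O(N^k)$ for some $k$ | $O(N^{-k})$ for all $k$ |
| Analytic | real analytic | $O(e^{\epsilon N})$ for all $\epsilon>0$ | $O(e^{-\epsilon N})$ for some $\epsilon>0$ |

Regularity on $[-1,1]$ includes the endpoints. A moderate sequence times a negligible one is negligible. Statements involving $N$ are meant for all sufficiently large $N$.

Let $H=\lambda^{\mathsf T}f$. Suppose $(x^*,u^*)$ is feasible in (1) and has a costate $\lambda^*$ with

$$\lambda^*(1)=\nabla C(x^*(1)),\qquad \dot\lambda^*=-\nabla_xH,\qquad \nabla_uH=0.$$

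Along this triple, put $A=\nabla_xf$, $B=\nabla_uf$, $Q=\nabla_{xx}H$, $S=\nabla_{xu}H$, $R=\nabla_{uu}H$, and $V=\nabla^2C(x^*(1))$. Let

$$\mathcal H_t(x,u)=x^{\mathsf T}Q(t)x+2x^{\mathsf T}S(t)u+u^{\mathsf T}R(t)u.$$

We use the following assumptions on the problem.

**(A1)** $x^*$, $u^*$, and $\lambda^*$ are regular, $f$ is regular near the graph of $(x^*,u^*)$, and $C$ is regular near $x^*(1)$.

**(A2)** $V$ is positive semidefinite and, for some $\alpha>0$, $\mathcal H_t(x,u)\ge\alpha|u|^2$ for all $t,x,u$.

**(A3)** For some $\alpha>0$, $x(1)^{\mathsf T}Vx(1)+\int\mathcal H_t(x,u)\ge\alpha\int|u|^2$ whenever $u\in L^2$, $\dot x=Ax+Bu$, and $x(-1)=0$.

Integrals without limits are over $[-1,1]$. The convexity assumption of Ref. 1 implies (A2), which implies the standard second-order sufficient condition (A3).

We say that the method *converges spectrally* if (2) has strict local minimizers $(X^N,U^N)$ for which

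$$e_N=\max_{i\le N+1}|X_i^N-x^*(t_i)|+\max_{j\le N}|U_j^N-u^*(t_j)|$$

is negligible. The conditions on the array involve

$$\mathcal Q(g)=\sum_{j=1}^N\omega_jg(t_j),\qquad \mathcal E(g)=\int g-\mathcal Q(g),$$

$$\mathcal L_N=\max_{|t|\le1}\sum_{j=1}^N|\ell_j(t)|,\qquad W_N(t)=2^{N-1}\prod_{j=1}^N(t-t_j).$$

**(N1)** The weights are positive, and $1/\min_j\omega_j$ is moderate.

**(N2)** The Lebesgue constant $\mathcal L_N$ is moderate.

**(N3)** For each regular $g$, $\int W_Ng$ is negligible.

**(N4)** For each regular $g$, $\mathcal E((gp^2)')\to0$ uniformly over $p\in\mathcal P_N$ with $p(-1)=0$ and $\mathcal Q(\dot p^2)\le1$.

**Theorem 1.** *In either setting, and for any array:*

*(a) The method converges spectrally for every problem satisfying (A1) and (A2) if and only if (N1)–(N3) hold.*

*(b) It converges spectrally for every problem satisfying (A1) and (A3) if and only if (N1)–(N4) hold.*

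Now let $\sigma$ be one of $1$, $1-t$, $1+t$, $1-t^2$. Let $\mu$ be a finite positive Borel measure on $[-1,1]$ with infinite support and no mass at the zeros of $\sigma$. Let $q_N$ be the orthogonal polynomial of degree $N-\deg\sigma$ for $\sigma\,d\mu$. The zeros of $\sigma q_N$ are the Gauss, Radau, or Lobatto points of $\mu$.

**Theorem 2.** *For these points, in either setting, the following are equivalent.*

*(i) The method converges spectrally for every problem satisfying (A1) and (A2).*

*(ii) It converges spectrally for every problem satisfying (A1) and (A3).*

*(iii) $d\mu=w\,dt$, where $w$ is regular and positive on $[-1,1]$.*

In particular, the only Jacobi weight that qualifies is $w=1$. Chebyshev points are excluded, despite their small Lebesgue constants.

The weight also determines the exponential rate. For $\rho>1$, let $D_\rho$ be the interior of the ellipse with foci $\pm1$ whose semiaxes sum to $\rho$.

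**Theorem 3.** *In the analytic setting, take the points of Theorem 2 and assume (iii). Consider the problems satisfying (A1) and (A3) for which $x^*$ and $\lambda^*$ extend holomorphically to $D_\rho$. Every such problem has strict discrete local minimizers with $\limsup e_N^{1/N}\le1/\rho$ if and only if $1/w$ extends holomorphically to $D_\rho$.*

## III. Details of the Analysis

We write $\|\cdot\|$ for the sup-norm on $[-1,1]$ or on sequences, $W=W_N$, and $\mathcal I$ for interpolation at $t_1,\dots,t_N$. Constants $c$ are independent of $N$. The notation $a\lesssim b$ means $a\le M_Nb$ for a moderate sequence $M_N$, uniformly in the indices and polynomials involved. Also, $T_k$ is the Chebyshev polynomial, $g[s,t]$ is the divided difference, and

$$\Omega_d=\{z\in\mathbb C:\operatorname{dist}(z,[-1,1])\le d\}.$$

### A. Polynomial Estimates

We use several classical facts (Ref. 11). A continuous $g$ is regular if and only if its uniform distance $\operatorname{dist}(g,\mathcal P_N)$ is negligible. It extends holomorphically to $D_\rho$ if and only if $\limsup\operatorname{dist}(g,\mathcal P_N)^{1/N}\le1/\rho$. For $p\in\mathcal P_k$ with $k\ge1$, the coefficient of $t^k$ has modulus at most $2^{k-1}\|p\|$, and

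$$\|\dot p\|\le k^2\|p\|,\qquad \|p\|^2\le\tfrac12(k+1)^2\int p^2,\qquad \max_{\Omega_d}|p|\le e^{k\sqrt{2d}}\|p\|. \tag{3}$$

The identity $W=T_N-\mathcal IT_N$ and the coefficient bound, applied to $W$ and to $\sum\pm\ell_j$, give

$$1\le\|W\|\le1+\mathcal L_N,\qquad \sum_j\frac1{|\dot W(t_j)|}\le\mathcal L_N. \tag{4}$$

Every $p\in\mathcal P_N$ has the expansion

$$\frac{p(z)}{W(z)}=\xi+\sum_j\frac{p(t_j)}{\dot W(t_j)(z-t_j)},\qquad |\xi|\le\|p\|, \tag{5}$$

with $\xi=0$ if $p\in\mathcal P_{N-1}$. The definitions also give

$$\mathcal E((L_jg)')=\omega_jg(1)-\omega_jg(t_j)-\mathcal Q(L_j\dot g). \tag{6}$$

**Lemma 4.** *Let $\Phi_N$ be continuous seminorms on $C^1[-1,1]$ such that $\Phi_N(g)$ is negligible for each regular $g$. In the smooth setting, for every $k$ there are $r,c$ such that*

$$\Phi_N(g)\le cN^{-k}\|g\|_{C^r}\quad\text{for all } g\in C^\infty.$$

*In the analytic setting, for every $d>0$ there are $c$ and $\epsilon\in(0,1]$ such that*

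$$\Phi_N(g)\le ce^{-\epsilon N}\max_{\Omega_d}|g|\quad\text{for all regular } g \text{ holomorphic near } \Omega_d.$$

*Proof.* The first assertion is the Banach-Steinhaus theorem for $N^k\Phi_N$ on the Fréchet space $C^\infty[-1,1]$. For the second, take the Banach space of functions continuous on $\Omega_d$, holomorphic inside, and real on $[-1,1]$. It is covered by the closed, convex, symmetric sets

$$\{g:\Phi_N(g)\le le^{-N/l}\text{ for all }N\},\qquad l=1,2,\dots$$

By Baire's theorem, one of them contains a ball about zero. ∎

**Lemma 5.** *If (N2) and (N3) hold and $g$ is regular, then $\mathcal E(pg)$ is negligible uniformly over $p\in\mathcal P_N$ with $\|p\|\le1$.*

*Proof.* By (5),

$$pg-\mathcal I(pg)=W\Big(\xi g+\sum_j\frac{p(t_j)}{\dot W(t_j)}\,g[\cdot,t_j]\Big).$$

Integration and (4) give

$$|\mathcal E(pg)|\le\Big|\int Wg\Big|+\mathcal L_N\max_{|\tau|\le1}\Big|\int W\,g[\cdot,\tau]\Big|. \tag{7}$$

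The functions $g[\cdot,\tau]$ are bounded uniformly in $\tau$, in each $C^r$ in the smooth setting and on some $\Omega_d$ in the analytic setting. Apply Lemma 4 to $\Phi_N(g)=|\int W_Ng|$. ∎

The next lemma replaces the smallness assumption on $A$. It uses only the Lebesgue constant.

**Lemma 6.** *If (N2) holds and $A$ is regular, then every $x\in\mathcal P_N^n$ with $x(-1)=0$ satisfies*

$$\|x\|\lesssim\max_{j\le N}|\dot x(t_j)-A(t_j)x(t_j)|.$$

*Proof.* In the analytic setting, put $\hat A=A$ and fix $d\le1/2$ such that $A$ is holomorphic near $\Omega_{2d}$. In the smooth setting, put $d=N^{-1/4}$ and let $\hat A$ be the entrywise best approximation of $A$ of degree $\lfloor N^{1/8}\rfloor$. In both cases:

- $|\hat A|\le c$ on $\Omega_{2d}$, by (3) in the smooth setting;
- $1/d$ is moderate;
- $\|A-\hat A\|$ is negligible, as is $e^{-\epsilon Nd^2}$ for each $\epsilon>0$.

It suffices to prove the lemma for $\hat A$, since a negligible multiple of $\|x\|$ can be absorbed on the left.

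Let $r=\mathcal I(\dot x-\hat Ax)$ and $\varrho=\max_{j\le N}|r(t_j)|$. Then

$$\dot x-\hat Ax=r-Ws, \tag{8}$$

where $s$ is holomorphic near $\Omega_{2d}$. Put $y=x/W$ and $v=(\dot x-r)/W$. Both are holomorphic off $[-1,1]$, including at infinity, and $v(\infty)=0$. Since $\hat Ay=s+v$, for $d\le b\le2d$ we have

$$\frac1{2\pi i}\oint_{\partial\Omega_b}\frac{\hat A(\zeta)y(\zeta)}{\zeta-z}\,d\zeta=\begin{cases}s(z),&z\text{ inside }\partial\Omega_b,\\-v(z),&z\text{ outside }\partial\Omega_b.\end{cases} \tag{9}$$

Let $Y(b)=\max_{\partial\Omega_b}|y|$. By the maximum principle, $|y|\le Y(b)$ outside $\Omega_b$. Take $z\in\partial\Omega_{b+\eta}$, where $d\le b<b+\eta\le2d$. Cauchy's estimate and (9) give

$$|y'(z)|+|v(z)|\le c_1Y(b)/\eta,$$

with $c_1$ independent of $N$. By (4) and (5), $|r(z)/W(z)|\le\mathcal L_N\varrho/d$.

Let $\tau$ be the point of $[-1,1]$ nearest to $z$, and put $\chi=(z-\tau)/|z-\tau|$. For each $j$, we have $\operatorname{Re}(\bar\chi(z-t_j))\ge d$ and $|z-t_j|\le3$. Hence

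$$\Big|\frac{W'(z)}{W(z)}\Big|\ge\sum_j\operatorname{Re}\frac{\chi}{z-t_j}\ge\frac{Nd}9.$$

Use the identity $yW'/W=v+r/W-y'$ and choose $\eta=18c_1/(Nd)$. This yields

$$Y(b+\eta)\le\tfrac12Y(b)+\frac{9\mathcal L_N\varrho}{Nd^2}.$$

Iterate $k=\lfloor Nd^2/(18c_1)\rfloor$ times from $b=d$. Since $Y(d)\le(1+\mathcal L_N/d)\|x\|$ by (5), we obtain

$$Y(2d)\lesssim2^{-k}\|x\|+\varrho.$$

By (9), $\|s\|\le cY(2d)/d$. Gronwall's inequality applied to (8) now gives

$$\|x\|\le c(\|r\|+\|W\|\|s\|)\lesssim\varrho+2^{-k}\|x\|.$$

The last term can be absorbed because $2^{-k}$ is negligible. ∎

### B. Sufficiency in Theorem 1

We follow the plan of Ref. 1. Assume (A1) and (N1)–(N3), together with either (A2) or both (A3) and (N4). Put

$$\langle Y,Z\rangle=\sum_{j=1}^N\omega_jY_j^{\mathsf T}Z_j,\qquad J^\dagger_{ji}=\frac{\omega_iJ_{ij}}{\omega_j}\quad(1\le i,j\le N),$$

so that $\langle J^\dagger Y,Z\rangle=\langle Y,JZ\rangle$. Coefficient matrices act node by node; for example, $(AX)_j=A(t_j)X_j$ for $j\le N$.

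The norms of $J$ and $J^\dagger$ are moderate. On sequences of length $N$, the inner-product norm and the sup-norm are equivalent up to moderate factors.

**The linearized dynamics.** If $X-JAX=y$, then $x=\sum_jL_j(AX)_j$ satisfies $x(t_i)=X_i-y_i$ and $(\dot x-Ax)(t_j)=A(t_j)y_j$. Lemma 6 gives $\|X\|\lesssim\|y\|$. Thus $(I-JA)^{-1}$ exists and has moderate norm. The same is true of

$$(I-AJ)^{-1}=I+A(I-JA)^{-1}J$$

and of its adjoint $(I-J^\dagger A^{\mathsf T})^{-1}$.

**Discrete coercivity.** We claim that whenever $X=J(AX+BU)$,

$$\mathcal B(X,U):=X_{N+1}^{\mathsf T}VX_{N+1}+\sum_j\omega_j\mathcal H_{t_j}(X_j,U_j)\ge\tfrac\alpha4\langle U,U\rangle. \tag{10}$$

Under (A2) this is immediate. Under (A3) we use the classical Riccati argument. Condition (A3) implies $R\succeq\alpha I$, and its quadratic form remains coercive when $R$ is replaced by $R_1=R-\frac\alpha2I$. Therefore

$$\dot K+KA+A^{\mathsf T}K+Q=(S+KB)R_1^{-1}(S+KB)^{\mathsf T},\qquad K(1)=V,$$

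has a regular symmetric solution on $[-1,1]$. Indeed, as long as the solution exists, $\xi^{\mathsf T}K(\tau)\xi$ is the minimum of the modified form on $[\tau,1]$ with $x(\tau)=\xi$. Coercivity bounds these minima uniformly in $\tau$, so there is no blow-up.

Let $x=\sum_jL_j(AX+BU)_j$, so that $x(t_i)=X_i$. Completing the square gives

$$\mathcal H_{t_j}(X_j,U_j)+(x^{\mathsf T}Kx)'(t_j)\ge\tfrac\alpha2|U_j|^2.$$

Since $\int(x^{\mathsf T}Kx)'=X_{N+1}^{\mathsf T}VX_{N+1}$, condition (N4) and polarization yield

$$\mathcal B(X,U)\ge\tfrac\alpha2\langle U,U\rangle+\mathcal E((x^{\mathsf T}Kx)')\ge\tfrac\alpha2\langle U,U\rangle-o(1)\mathcal Q(|\dot x|^2).$$

To bound the last term, take $g=e^{-(2\|A\|+2)t}$. At the nodes, $(g|x|^2)'\le g(|BU|^2-|x|^2)$, while $\int(g|x|^2)'\ge0$. By (N4),

$$\mathcal Q(|x|^2)\le c\langle U,U\rangle+o(1)\mathcal Q(|\dot x|^2).$$

Since $\dot x=Ax+BU$ at the nodes, it follows that $\mathcal Q(|\dot x|^2)\le c\langle U,U\rangle$. This proves (10).

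**The optimality system.** Write $X=x_0+JF$, so that the constraints of (2) become $F_j=f(t_j,X_j,U_j)$. The stationary points of the Lagrangian $C(X_{N+1})+\langle\Lambda,f-F\rangle$ correspond to the zeros of

$$\mathcal T(X,U,\Lambda)=\big(X-x_0-Jf,\ \ \Lambda-\nabla C(X_{N+1})-J^\dagger\nabla_xH,\ \ \nabla_uH\big).$$

Let $\theta^*$ consist of the values of $(x^*,u^*,\lambda^*)$ at the points $t_i$. The equation $\nabla\mathcal T(\theta^*)(X,U,\Lambda)=y$ reads

$$\begin{aligned}X-J(AX+BU)&=y_1,\\ \Lambda-VX_{N+1}-J^\dagger(A^{\mathsf T}\Lambda+QX+SU)&=y_2,\\ B^{\mathsf T}\Lambda+S^{\mathsf T}X+RU&=y_3.\end{aligned}$$

Subtracting $(I-JA)^{-1}y_1$ from $X$ reduces to $y_1=0$, at the cost of a moderate factor in $\|y\|$. Then $\|X\|\lesssim\|U\|$. Pair the second equation with $AX+BU$ and use the third to get

$$\mathcal B(X,U)=\langle y_3,U\rangle-\langle y_2,AX+BU\rangle.$$

By (10), $\|U\|\lesssim\|y\|$. The first two equations give the same bound for $X$ and $\Lambda$. Hence $\nabla\mathcal T(\theta^*)$ is invertible, and $\gamma=\|\nabla\mathcal T(\theta^*)^{-1}\|$ is moderate.

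By (6), the components of the residual $\mathcal T(\theta^*)$ are

$$\int_{-1}^{t_i}(\dot x^*-\mathcal I\dot x^*),\qquad -\frac1{\omega_j}\mathcal E(\ell_j\lambda^*+L_j\dot\lambda^*),\qquad 0. \tag{11}$$

The first is negligible by (N2). The second is negligible by (N1), (N2), and Lemma 5.

We now use Proposition 2 of Ref. 1, which comes from Ref. 12. It states that if $\|\nabla\mathcal T(\theta)-\nabla\mathcal T(\theta^*)\|\le1/(2\gamma)$ for $\|\theta-\theta^*\|\le r$, and $\|\mathcal T(\theta^*)\|\le r/(2\gamma)$, then $\mathcal T$ has a zero $\theta^N$ with

$$\|\theta^N-\theta^*\|\le2\gamma\|\mathcal T(\theta^*)\|. \tag{12}$$

On a ball of fixed radius, $\nabla\mathcal T$ has a moderate Lipschitz constant. We may therefore choose $r$ with $1/r$ moderate, and the hypotheses hold. Thus the errors in the state, control, and costate are negligible.

Finally, all coefficient matrices at $\theta^N$ differ negligibly from those at $\theta^*$. The linearized constraints at $\theta^N$ can therefore be solved for $X$ in terms of $U$. The reduced Hessian of the Lagrangian differs from the form in (10) by at most a negligible multiple of $\langle U,U\rangle$, so it is positive definite. Hence $\theta^N$ gives a strict local minimizer. ∎

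### C. Necessity in Theorem 1

The error is measured only at the nodes, so it is not evident that convergence controls the Lebesgue constant. The link is provided by the Bezoutian of a polynomial and its derivative.

**Lemma 7.** *Let $p\in\mathcal P_N$ with $p(\pm1)=0$, and put*

$$b(t)=\dot p(t)\int p[s,t]\,ds-p(t)\int\dot p[s,t]\,ds.$$

*Then $b\in\mathcal P_{N-1}$ and $\int b\ge4\int p^2$.*

*Proof.* The combined integrand is $(p(s)\dot p(t)-p(t)\dot p(s))/(s-t)$, which has degree at most $N-1$ in $t$. Put $Z=\int p^2/(1-t^2)$. Integrating

$$\partial_t\frac{(p(t)-p(s))^2}{t-s}=2\dot p(t)p[s,t]-p[s,t]^2$$

over the square gives $2\iint\dot p(t)p[s,t]=\iint p[s,t]^2+2Z$. Since $\dot p[s,t]=(\partial_s+\partial_t)p[s,t]$, integration by parts gives

$$-\iint p(t)\dot p[s,t]=\iint\dot p(t)p[s,t]+2Z.$$

Therefore $\int b=\iint p[s,t]^2+4Z\ge4\int p^2$. ∎

Assume spectral convergence for every problem satisfying (A1) and (A2).

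**Step 1: Test problems.** For regular $g$, consider

$$\text{minimize } g(1)y(1)+z(1)\quad\text{subject to}\quad \dot y=u,\quad \dot z=\tfrac12u^2-\dot gy,\quad y(-1)=z(-1)=0. \tag{13}$$

The cost equals $\int(\frac12u^2+gu)$. Thus $u^*=-g$ and $\lambda^*=(g,1)$, and (A1) and (A2) hold. By (6), the discrete cost is

$$\sum_j\Big[\tfrac12\omega_jU_j^2+\big(\omega_jg(t_j)+\mathcal E((L_jg)')\big)U_j\Big].$$

A strict local minimizer exists only if every $\omega_j>0$. It is then unique, and its control error is

$$\Delta_N(g)=\max_j\frac{|\mathcal E((L_jg)')|}{\omega_j}.$$

So Lemma 4 applies to the seminorms $\Delta_N$. Together with (3), it gives

$$\Delta_N(g)\lesssim\|g\|\quad\text{for }g\in\mathcal P_N. \tag{14}$$

In the analytic setting, this uses that $d$ can be arbitrarily small. If $p\in\mathcal P_N$ and $p(-1)=0$, then $p=\sum_j\dot p(t_j)L_j$, and hence

$$|\mathcal E((pg)')|\le\Delta_N(g)\,\mathcal Q(|\dot p|). \tag{15}$$

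**Step 2: Conditions (N1) and (N2).** Take $p$ as in Lemma 7. Define $g\in\mathcal P_N$ by $g(-1)=0$ and $\dot g(t)=\int\dot p[s,t]\,ds$. By (3), both $g$ and $\int p[s,\cdot]\,ds$ have sup-norm $\lesssim\|p\|$. Because $p(\pm1)=0$,

$$\mathcal Q(p\dot g)=-\mathcal Q(\dot pg)-\mathcal E((pg)').$$

Thus (14) and (15) give $|\mathcal Q(b)|\lesssim\|p\|\mathcal Q(|\dot p|)$. The quadrature is exact for $b$, so Lemma 7 and (3) give $\|p\|^2\lesssim\mathcal Q(b)$. Consequently,

$$\|p\|\lesssim\mathcal Q(|\dot p|).$$

Choose $p=L_j-\omega_j(1+t)/2$, for which $\mathcal Q(|\dot p|)\le2\omega_j$. Differentiating and using (3), we obtain

$$1\le\|\ell_j\|\lesssim\omega_j\le2$$

uniformly in $j$. This proves (N1) and (N2).

**Step 3: Condition (N3).** Put $p=T_N-T_N(-1)$. For $1\le l\le N$, we have $2pT_l-T_{N+l}\in\mathcal P_N$. Hence (15) gives

$$|\mathcal E(\dot T_{N+l})|\le4N^2\Delta_N(T_l).$$

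Fix a regular $g$, and let $g_\nu$ be its best approximation from $\mathcal P_{\nu-1}$, where $1\le\nu\le N$. The polynomial $G(t)=\int_{-1}^tWg_\nu$ lies in $\mathcal P_{N+\nu}$, and its Chebyshev coefficients are bounded by $c\|W\|$. Since $\int Wg_\nu=\mathcal E(\dot G)$,

$$\Big|\int Wg\Big|\le c\|W\|\Big(\|g-g_\nu\|+N^2\sum_{l=1}^\nu\Delta_N(T_l)\Big).$$

In the smooth setting, fix $k$. Lemma 4 gives $\Delta_N(T_l)\le cN^{-k}l^{2r}$. With $\nu=\lfloor N^{1/(2r+1)}\rfloor$, the parenthesis is $O(N^{3-k})$, and $k$ is arbitrary.

In the analytic setting, Lemma 4 with $d=1/2$ gives $\Delta_N(T_l)\le ce^{l-\epsilon N}$. With $\nu=\lfloor\epsilon N/2\rfloor$, the parenthesis decays exponentially.

Since $\|W\|$ is moderate, (N3) follows in both settings. This completes part (a).

**Step 4: Condition (N4).** Suppose that convergence holds under (A1) and (A3). Then (N1)–(N3) hold by part (a). For regular $g$ and real $\kappa$, minimize $z(1)-\kappa g(1)y(1)^2$ subject to

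$$\dot y=u,\qquad \dot z=u^2+\kappa(\dot gy^2+2gyu),\qquad y(-1)=z(-1)=0.$$

The cost is $\int u^2$, so the zero solution satisfies (A1) and (A3). With $p=\sum_jU_jL_j$, the discrete cost is the quadratic form

$$\mathcal Q(\dot p^2)-\kappa\,\mathcal E((gp^2)').$$

It has a local minimizer only if it is nonnegative. Using both signs of $\kappa$, we get $|\mathcal E((gp^2)')|\le\mathcal Q(\dot p^2)/|\kappa|$ for all such $p$ once $N$ is large. Since $|\kappa|$ is arbitrary, (N4) holds. ∎

**Remark.** An array built by adding one point at a time, such as a Leja sequence, never satisfies (N1)–(N3). The weight of the new point $\tau$ is $2\int W_N/\dot W_{N+1}(\tau)$. By (4), (N2), and (N3) this would be negligible, contrary to (N1).

### D. Proofs of Theorems 2 and 3

**Lemma 8.** *Assume (N1)–(N3), and fix a regular $g$ and a constant $c_0$. Then $\mathcal E((gp^2)')\to0$ uniformly over $p\in\mathcal P_N$ with $p(-1)=0$ and $\mathcal Q(\dot p^2)+\int\dot p^2\le c_0$.*

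*Proof.* The functions $2gp$ and $\dot gp^2$ form a bounded equicontinuous family. Given $\eta>0$, approximate them within $\eta$ by bounded polynomials $v_1,v_2\in\mathcal P_M$, where $M$ is independent of $N$ and $p$. For $N>M$, we have $\mathcal E(v_2)=0$, and so

$$|\mathcal E((gp^2)')|\le|\mathcal E(v_1\dot p)|+c\eta.$$

By (3), $\|\dot p\|\le cN$. Lemma 5, applied to $1,t,\dots,t^M$, shows that the first term tends to zero uniformly. ∎

Let $a=\deg\sigma$ and $\mu_j=\int\ell_j\,d\mu$. These weights are positive, and $\sum_j\mu_jp(t_j)=\int p\,d\mu$ for $p\in\mathcal P_{2N-1-a}$ (Ref. 13). Moreover,

$$\int r^2\,d\mu\le\sum_j\mu_jr(t_j)^2\qquad(r\in\mathcal P_{N-1}). \tag{16}$$

Equality holds for $a\le1$. For $a=2$, apply the rule to $r^2+\beta\sigma q_N^2$, with $\beta\ge0$ chosen to cancel the term of degree $2N-2$.

*Proof of Theorem 2.* Clearly (ii) implies (i).

**(iii) implies (ii).** Put $h=1/w$. By (3) and (16),

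$$1\le\|\ell_j\|^2\le cN^2\mu_j.$$

Since the $\mu_j$ are bounded, this gives (N2), and also $\mu_j\ge1/(cN^2)$. If $v\in\mathcal P_{N-3}$ is the best approximation to $h$, then

$$\omega_j=\int\ell_jh\,d\mu=\mu_jv(t_j)+\int\ell_j(h-v)\,d\mu.$$

The last term is negligible, so $\omega_j\ge\mu_j/c$. This proves (N1).

The polynomial $W$ is $\mu$-orthogonal to $\mathcal P_{N-3}$. Hence

$$\Big|\int Wg\Big|=\Big|\int Wgh\,d\mu\Big|\le c\|W\|\operatorname{dist}(gh,\mathcal P_{N-3}), \tag{17}$$

which proves (N3). Finally, (16) and $\mu_j\le c\omega_j$ give $\int\dot p^2\le c\mathcal Q(\dot p^2)$ for $p\in\mathcal P_N$. Lemma 8 gives (N4), and Theorem 1(b) applies.

**(i) implies (iii).** Conditions (N1)–(N3) hold by Theorem 1. For $l\ge a$, normalize $q_l$ so that $W_l=\sigma q_l$ has leading coefficient $2^{l-1}$. Put

$$\kappa_l=\int q_l^2\sigma\,d\mu,\qquad h_N=\sum_{l=a}^{N-1}\frac{\int W_l\,dt}{\kappa_l}\,q_l.$$

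Orthogonality gives

$$\int\sigma p\,h_N\,d\mu=\int\sigma p\,dt\qquad(p\in\mathcal P_{N-1-a}). \tag{18}$$

If $\sigma(t_j)\ne0$, we can take $\sigma p=\ell_j$ and obtain $\omega_j=\mu_jh_N(t_j)$. This representation of the weights is familiar from product integration (Ref. 14).

Now use $0\le\sigma\le2$, the vanishing of $W_{N-1}$ at the zeros of $\sigma$, and

$$1\le\|W_{N-1}\|\le\mathcal L_N\max_{j\le N}|W_{N-1}(t_j)|.$$

They give

$$\kappa_{N-1}=\sum_j\mu_j(\sigma q_{N-1}^2)(t_j)\ge\frac12\sum_j\mu_jW_{N-1}(t_j)^2\ge\frac{\min_j\omega_j}{2\|h_N\|\mathcal L_N^2}.$$

Up to sign, $q_{N-1}$ is a divided difference of $W_{N-1}$ of order $a$. Its norm is therefore moderate by (3) and (4). It follows that

$$\|h_N-h_{N-1}\|\lesssim\Big|\int W_{N-1}\Big|\,\|h_N\|. \tag{19}$$

By (N3), $\|h_N\|\le\|h_{N-1}\|/(1-\eta_N)$ for a negligible sequence $\eta_N$. Thus $\|h_N\|$ is bounded, and the differences in (19) are negligible. So $h_N$ converges uniformly to a function $h$, with $\|h-h_N\|$ negligible. In particular, $h$ is regular.

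Passing to the limit in (18) gives $\sigma h\,d\mu=\sigma\,dt$. Since $\mu$ has no mass at the zeros of $\sigma$, we have $h\,d\mu=dt$. Therefore $h>0$ Lebesgue almost everywhere, and

$$\int\frac{dt}{h}\le\mu([-1,1])<\infty.$$

A Lipschitz function with an integrable reciprocal cannot vanish anywhere on $[-1,1]$. Hence $w=1/h$ is regular and positive, and $d\mu=w\,dt$. ∎

*Proof of Theorem 3.* Suppose that $h=1/w$, $x^*$, and $\lambda^*$ are holomorphic in $D_\rho$, and fix $1<\rho'<\rho$. Let $g$ be any component of $\lambda^*$ or $\dot\lambda^*$. The functions $\dot x^*$, $hg$, and $h\,g[\cdot,\tau]$ are bounded on $D_{\rho'}$, uniformly for $|\tau|\le1$. By Bernstein's estimate, their distances from $\mathcal P_{N-3}$ are $O((\rho')^{-N})$, uniformly in $\tau$. Combining (17), (7), (11), and (12) gives $e_N\lesssim(\rho')^{-N}$. Now let $\rho'\uparrow\rho$.

Conversely, take (13) with $g(t)=t$, whose state and costate are polynomials. Comparison of leading coefficients gives

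$$\mathcal E((tL_j)')=\frac{N+1}{N\dot W(t_j)}\int W.$$

Thus $|\int W_N|\lesssim e_N$. If $\limsup e_N^{1/N}\le1/\rho$, then (19) yields $\limsup\|h-h_N\|^{1/N}\le1/\rho$. Hence $h$ is holomorphic in $D_\rho$. ∎

## IV. Example

The following family separates the cases of Theorem 1. Let $P_k$ be the Legendre polynomial with $P_k(1)=1$, and collocate at the zeros of

$$tP_{N-1}(t)-\varepsilon P_{N-2}(t),\qquad 0<\varepsilon=\varepsilon_N\le1. \tag{20}$$

Such quasi-orthogonal polynomials are a standard source of positive quadratures (Ref. 15). The signs of (20) at $\pm1$ and at the zeros of $P_{N-1}$ show that it has $N$ distinct zeros in $[-1,1]$. The choice $\varepsilon=(N-1)/(2N-1)$ gives the LG points, and $\varepsilon=1$ gives the LGL points.

**Proposition 9.** *Every rule in this family has positive weights and is exact on $\mathcal P_{2N-3}$. In either setting, the method converges spectrally*

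*(a) for all problems satisfying (A1) and (A2) if and only if $1/\varepsilon_N$ is moderate;*

*(b) for all problems satisfying (A1) and (A3) if and only if $N^2\varepsilon_N\to\infty$.*

*Proof.* Exactness holds because (20) is orthogonal to $\mathcal P_{N-3}$. Thus $P_0,\dots,P_{N-1}$ are orthogonal for $\mathcal Q$, and all but the last keep their $L^2$ norms. The three-term recurrence and (20) give

$$\mathcal Q(P_{N-1}^2)=\frac{2N-3}{N-1}\,\mathcal Q(tP_{N-1}P_{N-2})=\frac{2\varepsilon}{N-1}.$$

Hence $\mathcal Q(r^2)\ge\varepsilon\int r^2$ on $\mathcal P_{N-1}$. Taking $r=\ell_j$ gives

$$\omega_j\ge2\varepsilon N^{-2}\|\ell_j\|^2>0.$$

(a) If $1/\varepsilon$ is moderate, the last inequality proves (N1) and (N2), and orthogonality to $\mathcal P_{N-3}$ then gives (N3). Conversely, (N1) and (N2) imply

$$1=\|P_{N-1}\|^2\lesssim\mathcal Q(P_{N-1}^2)\le2\varepsilon.$$

(b) Put $p_1=(tP_{N-1}-P_{N-2})/N$. Then $\dot p_1=P_{N-1}$ and $p_1(\pm1)=0$. At the nodes, $p_1=-(1-\varepsilon)P_{N-2}/N$ and $t\dot p_1=\varepsilon P_{N-2}$. Therefore

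$$\beta_N^2:=\frac{\mathcal Q(p_1^2)}{\mathcal Q(\dot p_1^2)}=\frac{(1-\varepsilon)^2(N-1)}{\varepsilon N^2(2N-3)},\qquad \frac{\mathcal E((tp_1^2)')}{\mathcal Q(\dot p_1^2)}=-\beta_N^2+O(1/N).$$

So (N4) requires $\beta_N\to0$, which is equivalent to $N^2\varepsilon\to\infty$.

Conversely, suppose $N^2\varepsilon\to\infty$. Then (N1)–(N3) hold by part (a). Given $p$ as in (N4), write $p=p_0+\tilde p$, where $p_0\in\mathcal P_{N-1}$ and $\tilde p$ is a multiple of $p_1$. Orthogonality gives

$$\mathcal Q(\dot p_0^2)=\int\dot p_0^2\le1,\qquad \mathcal Q((\tilde p')^2)\le1,\qquad \mathcal Q(\tilde p^2)\le\beta_N^2.$$

Lemma 8 shows that $\mathcal E((gp_0^2)')\to0$. Since $\tilde p(\pm1)=0$, the remainder of $\mathcal E((gp^2)')$ is

$$-\mathcal Q\big((g\tilde p(2p_0+\tilde p))'\big)=-2\mathcal Q(gp_0\tilde p')+O(\beta_N).$$

By orthogonality, $|\mathcal Q(gp_0\tilde p')|\le\sqrt2\operatorname{dist}(gp_0,\mathcal P_{N-2})$. This tends to zero uniformly, by equicontinuity. Hence (N4) holds. ∎

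For instance, $\varepsilon_N=N^{-3}$ gives exponential convergence for every analytic problem satisfying (A1) and (A2). Now consider

$$\text{minimize }\int(u^2-\tfrac12y^2)\quad\text{subject to}\quad\dot y=u,\quad y(-1)=0,$$

with the cost carried as an additional state. This problem satisfies (A3), because $\int\dot y^2\ge(\pi^2/16)\int y^2$. Its discrete cost at $y=p_1$ is $(1-\beta_N^2/2)\mathcal Q(\dot p_1^2)$, which is negative for large $N$. The same points therefore give a discrete problem with no local minimizer.

The two settings also differ. With $\varepsilon_N=e^{-\sqrt N}$, the condition in part (a) holds in the analytic setting and fails in the smooth one.

## V. Conclusions

The collocation points for which scheme (2) converges spectrally have been characterized for smooth and for analytic unconstrained problems, under pointwise convexity and under coercivity of the second variation. Besides conditions on the weights and the Lebesgue constant, the nodal polynomial must be nearly orthogonal, in Lebesgue measure, to every regular function. Coercive problems also require the quadrature to reproduce integration by parts asymptotically, in the sense of (N4). For Gauss, Radau, and Lobatto points, these requirements hold exactly when the underlying weight is regular and positive on the closed interval. Problems with control, state, or terminal constraints have not been treated.
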